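# Non-Interior Predictor–Corrector Path Following for the Semimonotone Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burke and Xu proved global linear and local quadratic convergence of a non-interior predictor–corrector method for the linear complementarity problem. They assumed monotonicity, strict feasibility, uniformly bounded inverse Jacobians and, for the quadratic rate, strict complementarity. We give a randomized method for which both rates hold whenever the matrix is semimonotone, a class containing all $P_0$ and all copositive matrices. The rates refer to the smoothing parameter $\mu$, which bounds the backward error of the iterate.

The global rate involves no condition number. For every such problem of order $n$, the expected number of iterations with $\mu>\varepsilon$ is $O(2^nn^7\log(1/\varepsilon))$. For every $P_0$ problem, its average over the sign changes of the variables is $O(n^7\log(1/\varepsilon))$. With probability one, $\mu$ tends to zero quadratically. The iterates converge to a solution under any of four standard existence conditions, which cover all feasible monotone problems.

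## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, we study the following problem.

**LCP$(q,M)$:** Find $(x,y)$ such that
$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1.1}$$

Multiplying $(M,q)$ by a positive number does not change the solutions $x$. We therefore scale the data so that
$$\rho:=\sum_{i,j}|M_{ij}|+\sum_i|q_i|\le10^{-7}. \tag{1.2}$$

For $\mu>0$, the Chen–Harker–Kanzow–Smale function
$$\phi(\alpha,\beta,\mu)=\alpha+\beta-\sqrt{(\alpha-\beta)^2+4\mu^2}$$
vanishes exactly when $\alpha,\beta>0$ and $\alpha\beta=\mu^2$. Burke and Xu [5] follow the path $y=Mx+q$, $\phi(x_i,y_i,\mu)=0$. They prove that $\mu_k\to0$ linearly if $M$ is positive semidefinite, a strictly feasible point exists, and the inverse Jacobians are bounded on a neighborhood of the path. The rate depends on that bound, and these hypotheses force the solution to be unique. Adding strict complementarity gives $\mu_{k+1}=O(\mu_k^2)$.

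We follow a different path:
$$y=Mx+q,\qquad \phi\big(x_i,\ y_i+\mu^{a_i}x_i,\ \mu^{a_{n+i}/2}\big)=0\quad(i=1,\dots,n). \tag{1.3}$$
The exponent vector $a$ is drawn once, uniformly from the cube $\mathcal A=[1,2]^n\times[2,3]^n$. The predictor moves along the tangent in logarithmic coordinates, with a step length given by a formula. The corrector is one Newton step orthogonal to that tangent, so the method can pass points where $\mu$ turns back.

Let $M$ be semimonotone and $q$ arbitrary. With probability one, each iterate $x^k$ lies within $2\mu_k$ of an exact solution of a problem whose data lie within $2\mu_k$ of $(M,q)$, both distances being entrywise. We prove three further statements.

1. **Global linear rate (Theorem 4.2).** The expected number of iterations with $\mu_k>\varepsilon$ is $O(2^nn^7\log(1/\varepsilon))$, with an absolute constant. If $M$ is a $P_0$ matrix, the average of this expectation over the problems LCP$(Sq,SMS)$, $S=\operatorname{diag}(\pm1)$, is $O(n^7\log(1/\varepsilon))$.
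2. **Local quadratic rate (Theorem 4.5).** With probability one, $\mu_{k+1}=O(\mu_k^2)$.
3. **Convergence to a solution (Theorem 4.5).** A semimonotone problem need not be solvable. Under Assumption (C) of Section 4, with probability one, $x^k$ converges to a solution and its distance from the solution set is $O(\mu_k)$. For monotone problems, (C) amounts to feasibility. The limit may be degenerate and need not be isolated.

Earlier global linear rates for non-interior methods apply within the $P_0$ class. Those of [4, 7] need a nondegeneracy or bounded-inverse hypothesis, and the bound of [6] for $P$-matrices depends polynomially on a condition number. Fast local convergence under nonsingularity or strict complementarity hypotheses is obtained in [15, 26]. Zhao and Li [26] also combine smoothing with regularization, as (1.3) does. Dai, Diao, Liu and Zhang [11] recently proved a polynomial iteration bound for a smoothing Newton method in the monotone setting of symmetric cone programming. Beyond $P_0$, probability-one homotopies [9] give global convergence results for complementarity problems [3, 19]. We know of no data-independent rate for those methods.

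For interior point methods on sufficient matrices, Ma, Végh and Vladu [20] reduce the gap by a constant factor in $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ iterations, where $\kappa$ is the handicap. The handicap can be exponential in the input length [18], and it is infinite for $P_0$ matrices that are not sufficient. It is also unchanged by $M\mapsto SMS$, so averaging over signs does not improve such bounds. To our knowledge, statement 1 gives the first polynomial bound in this model for a Newton path following method on the whole $P_0$ class. For pivoting, Todd [25] proved a quadratic expected bound in a sign-invariant model under nondegeneracy assumptions.

The worst-case part of statement 1 says that the rate depends on $n$ alone. It does not improve on enumerating complementary bases, nor on the polynomial bounds known for monotone problems. A polynomial worst-case bound is not expected for the full class, which includes the PPAD-complete problem of finding a bimatrix equilibrium [8].

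Several ideas come from other fields. Counting Newton steps by a condition length, and averaging it over random paths, is the approach of Shub and Smale and of Beltrán and Pardo to polynomial systems; see [1, 23]. Dedieu, Malajovich and Shub [12] shared a Bézout bound among sign patterns to estimate the average curvature of central paths in linear programming. Generic exponents and logarithmic asymptotes appear in polyhedral homotopies [16, 17] and are related to Bergman's logarithmic limit sets [2].

Section 2 constructs the path and its neighborhood. Section 3 presents the algorithm and proves that it stays on one branch. Section 4 establishes the rates.

We write $e$ for a vector of ones, $\circ$ for the componentwise product, and $\|\cdot\|$ for the Euclidean or spectral norm. The functions $\exp$, $\log$ and $\min$ act componentwise. A matrix is $P_0$ if its principal minors are nonnegative, and copositive if $x^TMx\ge0$ for all $x\ge0$. See [10] for these classes. All computations are in exact real arithmetic.

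## 2 A Neighborhood of the Smoothing Path

**Assumption (S):** $M$ is semimonotone. That is, every nonzero $x\ge0$ has an index $i$ with $x_i>0$ and $(Mx)_i\ge0$.

Put $N=3n+1$, index the coordinates of $\mathbb R^N$ by $0,\dots,3n$, and define
$$\mathcal L=\{z=(z_0,x,s,u):\ s=Mx+z_0q+u\},\qquad \mathcal M=\{\log z:\ z\in\mathcal L,\ z>0,\ z_0=1\}.$$
Then $\dim\mathcal L=2n+1$, and $\mathcal M$ is a $2n$-dimensional manifold that is closed in $\mathbb R^N$. For $Z=\log z$, define the linear map $B:\mathbb R^N\to\mathbb R^{2n}$ by
$$BZ=(\log x-\log u,\ -\log x-\log s).$$
Its norm is $\sqrt3$. Set
$$\mathcal F=\{Z:\ Z_0=0,\ BZ\in\mathbb Ra\},\qquad t(Z)=\frac{a^TBZ}{\|a\|^2}.$$
Since $\|a\|^2\ge5$, the linear function $t$ has norm less than $1$. With $\mu=\exp(-t)$, the equation $BZ=ta$ reads
$$u_i=\mu^{a_i}x_i,\qquad x_is_i=\mu^{a_{n+i}}. \tag{2.1}$$
Thus (1.3), for $0<\mu<1$, describes the set
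$$\Gamma=\{Z\in\mathcal M\cap\mathcal F:\ t(Z)>0\}.$$

For any $Z\in\mathbb R^N$, let $\Pi(Z)$ be the orthogonal projector onto
$$T(Z)=\{w:\ \exp(Z)\circ w\in\mathcal L\}.$$
Note that $\exp(Z)\in\mathcal L$ if and only if $e\in T(Z)$. Let $Q$ be the orthogonal projector onto $\mathcal F^\perp$, a space of dimension $2n$, and put
$$\sigma(Z)=\min\{\|\Pi(Z)w\|:\ w\in\mathcal F^\perp,\ \|w\|=1\}\in[0,1].$$
With $\gamma=1/200$, our neighborhood is
$$\mathcal N=\{Z\in\mathcal M:\ \sigma(Z)>0,\ \|QZ\|\le\gamma^2\sigma(Z)^2\}. \tag{2.2}$$

Semimonotonicity enters through the following bound, which does not involve the data.

**Lemma 2.1** *Assume (S). If $a\in\mathcal A$, $Z\in\Gamma$ and $t=t(Z)\ge1/2$, then $\|Z\|_\infty\le11nt$.*

**Proof** Let $H=3/\mu^2$ and suppose that $\|x\|_\infty>H^n$. One of the $n$ intervals $(H^{j-1},H^j]$, $1\le j\le n$, then contains no component of $x$. Obtain $\bar x\ne0$ from $x$ by setting to zero all components that are at most $H^{j-1}$. If $\bar x_i>0$, then (2.1) gives $s_i\le1$ and $u_i>3H^{j-1}$. Hence
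$$(M\bar x)_i=s_i-u_i-q_i-(M(x-\bar x))_i<1-3H^{j-1}+\rho H^{j-1}<0,$$
contrary to (S).

Therefore $x_i\le H^n$, and all coordinates of $z$ are at most $2H^n$. By (2.1), they are all at least $\mu^5/(2H^n)$. Thus
$$\|Z\|_\infty\le n(2t+\log3)+5t+\log2\le11nt.\qquad\square$$

The tangent space of $\mathcal M$ at $Z$ is $T'(Z)=\{w\in T(Z):w_0=0\}$. Let $J(Z)$ be the square matrix of $B|_{T'(Z)}$ in an orthonormal basis, and put
$$\sigma'(Z)=\min\{\|J(Z)^T\lambda\|:\ \lambda\perp a,\ \|\lambda\|=1\}.$$
Call $a$ *generic* if its components are linearly independent over $\mathbb Q$ and it is a regular value of
$$G:\mathcal M\times(0,\infty)\to\mathbb R^{2n},\qquad G(Z,t)=BZ/t. \tag{2.3}$$
By Sard's theorem, almost every $a\in\mathcal A$ is generic.

**Lemma 2.2**

*(i) On $\mathcal M$ we have $\sigma'\le8\sqrt n\,\sigma$.*

*(ii) Assume (S) and let $a$ be generic. Then $\Gamma$ is a smooth one-dimensional manifold on which $\sigma>0$. If $X^0\in\Gamma$ and $1/2<t(X^0)<2$, then $t$ has nonzero derivative along $\Gamma$ at $X^0$. The branch $\Gamma_+$ leaving $X^0$ in the direction of increasing $t$ is a simple curve on which $t\ge t(X^0)$ and $t\to\infty$.*

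**Proof** (i) A unit vector in $\mathcal F^\perp$ has the form $w=\alpha e_0+B^T\lambda$, where $\lambda\perp a$ and $e_0$ is the zeroth coordinate vector. Let $\nu=\|\Pi w\|$. Projection onto $T'$ gives $\sigma'\|\lambda\|\le\nu$. Since $e\in T$ and $\|Be\|=2\sqrt n$, we also have $|\alpha|\le\sqrt N\nu+2\sqrt n\|\lambda\|$. Multiplying $1\le|\alpha|+\sqrt3\|\lambda\|$ by $\sigma'\le\sqrt3$ yields
$$\sigma'\le(\sqrt{3N}+2\sqrt n+\sqrt3)\nu\le8\sqrt n\,\nu.$$

(ii) On $G^{-1}(a)$ the derivative of $G$ is $t^{-1}[J,-a]$. It is surjective exactly when $\sigma'>0$. Together with (i), this proves the first assertion.

For $t\le2$, the matrix $M_\mu=M+\operatorname{diag}(\mu^{a_1},\dots,\mu^{a_n})$ is positive definite by (1.2). Two points of $\Gamma$ with the same $t$ satisfy
$$(x-x')^TM_\mu(x-x')=(x-x')^T(s-s')\le0$$
by (2.1), so they coincide. A vector $w\in T'$ with $Bw=0$ satisfies $(M_\mu+\operatorname{diag}(s_i/x_i))(x\circ w_x)=0$, where $w_x$ is its $x$-block, and so $w=0$.

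Hence $\Gamma$ is a graph over $t$ near $X^0$, and $X^0$ is its only point at that level. The branch $\Gamma_+$ cannot return to this level, since it would have to retrace its initial segment. It is therefore not periodic and leaves every compact subset of $\Gamma$. By Lemma 2.1, the sets $\{Z\in\Gamma:1/2\le t(Z)\le\bar t\}$ are compact, so $t\to\infty$. $\square$

Two properties of the projector will also be needed.

**Lemma 2.3**

*(i) $|\sigma(Z)-\sigma(Y)|\le\|\Pi(Z)-\Pi(Y)\|\le\|Z-Y\|$ for all $Z,Y$.*

*(ii) There is a constant $\chi=\chi(M,q)$ such that $|\Pi(Z)_{jl}|\le\chi\exp(-|Z_j-Z_l|)$ for all $Z,j,l$.*

**Proof** (i) The first inequality follows from the definition of $\sigma$. For $D=\operatorname{diag}(d)$ we have $T(Z+hd)=\exp(-hD)T(Z)$. The derivative of $\Pi$ in the direction $d$ is therefore $-(I-\Pi)D\Pi-\Pi D(I-\Pi)$. Its norm is $\|(I-\Pi)D\Pi\|\le\|d\|$.

(ii) Let the columns of $W$ be a basis of $\mathcal L$. The matrices $P_D=W(W^TDW)^{-1}W^TD$ are bounded uniformly over all positive diagonal $D$ [24]. For $D=\operatorname{diag}(z)^{-2}$ we have $\Pi_{jl}=(P_D)_{jl}z_l/z_j$. The claim follows because $\Pi$ is symmetric. $\square$

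We also use a standard fact about two subspaces of equal dimension. The norm of the difference of their orthogonal projectors equals the largest distance from a unit vector of one subspace to the other.

## 3 A Predictor–Corrector Algorithm

**The Algorithm**

**Step 0** (Initialization). Draw $a$ uniformly from $\mathcal A$. Set
$$x_i^0=\exp\frac{a_i-a_{n+i}}2,\qquad u_i^0=\exp\frac{-a_i-a_{n+i}}2,\qquad s^0=Mx^0+q+u^0.$$
Let $Z^0=\log(1,x^0,s^0,u^0)$ and $k=0$.

**Step 1** (The Predictor Step). Write $\Pi=\Pi(Z^k)$, $\sigma=\sigma(Z^k)$ and $\theta=\gamma^2\sigma^2/N^2$. Let $d=d^k$ be the unit vector in $T(Z^k)\cap\mathcal F$ with $t(d)>0$ if $k=0$, and with $d^Td^{k-1}>0$ otherwise. Compute
$$\tau^*=\min\left\{t(Z^k)^2,\ \min_{\Pi_{jl}\ne0,\ d_j\ne d_l}\frac{\log(1+\theta/|\Pi_{jl}|)}{|d_j-d_l|}\right\}, \tag{3.1}$$
where an empty minimum is $+\infty$. Set
$$\tau=\max\{\gamma\sigma,\ \tau^*-\gamma\sigma\},\qquad Y=Z^k+\tau d.$$

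**Step 2** (The Corrector Step). Solve the linear system
$$e+\Delta\in T(Y),\qquad Y+\Delta\in\mathcal F,\qquad d^T\Delta=0. \tag{3.2}$$
Set $Z^{k+1}=Y+\log(e+\Delta)$, increase $k$ by one, and go to Step 1.

We write $\exp(Z^k)=(1,x^k,s^k,u^k)$, $y^k=Mx^k+q$, $t_k=t(Z^k)$ and $\mu_k=\exp(-t_k)$.

**Remarks**

1. An iteration needs one orthogonal projector, one smallest singular value and two linear systems, all of order $O(n)$. There is no line search.
2. The lower bound $\tau\ge\gamma\sigma$ gives the global rate. Formula (3.1) gives the quadratic rate.
3. The vectors $x^k,s^k,u^k$ are positive, but $y^k=s^k-u^k$ need not be nonnegative. Unlike in [5], the starting point is prescribed and $\mu_k$ need not decrease at every iteration.

Below, $d\ell$ denotes arc length in $\mathbb R^N$.

**Theorem 3.1** *Assume (S) and let $a$ be generic. Then the algorithm is well defined, $Z^k\in\mathcal N$ and $t_k\ge0.8$ for all $k$, and $\mu_k\to0$. Moreover, there are a branch $\Gamma_+$ as in Lemma 2.2 and nonoverlapping arcs $\Gamma_k\subset\Gamma_+$ such that $\Gamma_k$ lies within distance $1$ of $Z^k$ and*
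$$\int_{\Gamma_k}\frac{d\ell}{\sigma}\ge\frac\gamma4. \tag{3.3}$$

**Proof** We first analyze one iteration from a point $Z\in\mathcal N$, writing $\sigma=\sigma(Z)$. Since $\sigma>0$, the projector $Q$ maps $T(Z)$ onto $\mathcal F^\perp$, and $T(Z)\cap\mathcal F$ is a line $\mathbb Rd$. The orthogonal projector $\tilde Q=Q+dd^T$ has rank $2n+1$ and satisfies
$$\|\tilde Qw\|\ge\sigma\|w\|\qquad(w\in T(Z)). \tag{3.4}$$

*The predictor segment.* Let $\bar\tau=\tau+\gamma\sigma=\max\{2\gamma\sigma,\tau^*\}$ and $Y_h=Z+hd$. We claim that for $0\le h\le\bar\tau$,
$$\|\Pi(Y_h)-\Pi(Z)\|\le2\gamma\sigma,\qquad \operatorname{dist}(e,T(Y_h))\le4\gamma^2\sigma^2. \tag{3.5}$$
If $h\le2\gamma\sigma$, the first bound follows from Lemma 2.3(i). The second holds because $\exp(-hd)\circ(e+hd)$ belongs to $T(Y_h)$ and is within $h^2$ of $e$.

If $h\le\tau^*$, put $D=\operatorname{diag}(d)$. The matrix $\exp(-hD)\Pi(Z)\exp(hD)$ has range $T(Y_h)$. By (3.1), it differs from $\Pi(Z)$ by at most $\theta$ in each entry. Hence every $w\in T(Z)$, including $e$, is within $N\theta\|w\|$ of $T(Y_h)$. This proves (3.5).

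*The Newton system.* By (3.4) and (3.5), $\|\tilde Qw\|\ge\sigma\|w\|/2$ on $T(Y_h)$. Thus $\mathbb R^N=T(Y_h)\oplus\ker\tilde Q$, and the projection $P_h$ onto $\ker\tilde Q$ along $T(Y_h)$ has norm at most $3/\sigma$. In particular, (3.2) with $Y=Y_h$ has a unique solution $\Delta_h$.

Let $r=(I-\Pi(Y_h))e$. Then $\Delta_h+r\in T(Y_h)$ and $\tilde Q(\Delta_h+r)=\tilde Qr-QZ$. Therefore
$$\|\Delta_h\|\le\|r\|+\frac2\sigma(\|r\|+\|QZ\|)\le14\gamma^2\sigma. \tag{3.6}$$

*An arc beside the segment.* The conditions $Y_h+\xi\in\mathcal M\cap\mathcal F$ and $d^T\xi=0$ are together equivalent to
$$\xi=\Delta_h-P_h(\exp(\xi)-e-\xi).$$
On the ball $\|\xi\|\le\sigma/8$, the right side has Lipschitz constant at most $(3/\sigma)(\exp(\sigma/8)-1)<1/2$. By (3.6), it maps the ball into itself. So there is exactly one solution $\xi_h$ in this ball. It depends smoothly on $h$, and $\|\xi_h\|\le28\gamma^2\sigma$.

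Put $X_h=Y_h+\xi_h$, and call $X_0$ the *anchor* of $Z$. We have
$$d^T(X_h-Z)=h,\qquad \|\Pi(X_h)-\Pi(Z)\|\le3\gamma\sigma. \tag{3.7}$$
Let $\vartheta\in T(X_h)\cap\mathcal F$ be the unit tangent in the direction of increasing $h$. Then $\|\Pi(Z)\vartheta-\vartheta\|\le3\gamma\sigma$, and so $\|Q\Pi(Z)\vartheta\|\le3\gamma\sigma$. By (3.4), $\vartheta$ is within $6\gamma$ of $\mathbb Rd$. Since $d^T\vartheta>0$, we obtain
$$\|\vartheta-d\|\le7\gamma. \tag{3.8}$$

*The new iterate.* By (3.2) and (3.6), the point $Z^+=Y_\tau+\log(e+\Delta_\tau)$ is defined and belongs to $\mathcal M$, and $\|Z^+-Y_\tau\|\le15\gamma^2\sigma$. Hence $|\sigma(Z^+)-\sigma|\le3\gamma\sigma$. Also
$$\|QZ^+\|\le\|\log(e+\Delta_\tau)-\Delta_\tau\|\le196\gamma^4\sigma^2\le\gamma^2\sigma(Z^+)^2.$$
Thus $Z^+\in\mathcal N$.

The anchor $X^+$ of $Z^+$ is within $44\gamma^2\sigma<\gamma\sigma/4$ of $Y_\tau$. So $h^+=d^T(X^+-Z)$ lies in $[\gamma\sigma/2,\bar\tau]$, and uniqueness of $\xi_{h^+}$ gives $X^+=X_{h^+}$. Apply (3.8) at this point for both $Z$ and $Z^+$. It shows that the sign rule of Step 1 is unambiguous and preserves the direction of travel.

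The arc $\{X_h:0\le h\le\gamma\sigma/2\}$ lies between the two anchors and within distance $1$ of $Z$. By (3.7), its length is at least $\gamma\sigma/2$, and $\sigma(X_h)\le2\sigma$ on it. It therefore satisfies (3.3).

*The start.* We have $x^0\le e$ and $s^0,u^0\ge0.08e$. The point $\log(1,x^0,u^0,u^0)$ lies in $\mathcal F$, has $t=1$, and is within $13\rho$ of $Z^0$. For $w=(w_0,w_x,w_s,w_u)\in T(Z^0)$,
$$s^0\circ(w_s-w_u)=M(x^0\circ w_x)+w_0q-(Mx^0+q)\circ w_u.$$
Hence $\Pi(Z^0)$ is within $25\rho$ of the orthogonal projector $\Pi_0$ onto $T_0=\{w:w_s=w_u\}$.

A vector of $\mathcal F^\perp$ has the form $w=(\alpha,\lambda'-\lambda'',-\lambda'',-\lambda')$, so $\|\Pi_0w\|^2\ge\frac23\|w\|^2$. Therefore $\sigma(Z^0)\ge1/2$. Since $13\rho<\gamma^2/4$, we get $Z^0\in\mathcal N$. Its anchor $X^0$ has $0.9<t(X^0)<1.1$.

For $w\in T_0$ with $w_0=0$ we have $\|Bw\|\ge\|w\|$. Thus $Bd^0=t(d^0)a$ has norm at least $0.9$. So the initial sign rule is unambiguous, and by (3.8) it selects the branch $\Gamma_+$.

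By induction, the anchors advance along $\Gamma_+$. Every compact segment of $\Gamma_+$ has finite $\int d\ell/\sigma$, so by (3.3) the anchors leave every such segment. Lemma 2.2 now gives $t_k\ge0.8$ and $t_k\to\infty$. $\square$

We next express membership in $\mathcal N$ in the original variables. Since $\|BZ^k-t_ka\|\le\sqrt3\gamma^2$, the equations (2.1) hold up to a factor of $2$. In particular,
$$\tfrac12\mu_k^2\le u_i^k/x_i^k\le2\mu_k,\qquad x_i^ks_i^k\le2\mu_k^2. \tag{3.9}$$
Put $E_k=\operatorname{diag}(u_i^k/x_i^k)$, $m^k=\min(x^k,s^k)$ and $q^k=q+(M+E_k-I)m^k$. Then $(x^k-m^k,s^k-m^k)$ solves LCP$(q^k,M+E_k)$ exactly, and
$$\|m^k\|_\infty,\quad\|E_k\|,\quad\|q^k-q\|_\infty\ \le\ 2\mu_k. \tag{3.10}$$
This is the backward error bound stated in Section 1. We also have
$$\|\min(x^k,y^k)\|_\infty\le2\mu_k(1+\|x^k\|_\infty). \tag{3.11}$$
Finally, $-2\mu_k(4+2\|x^k\|_\infty)\le\phi(x_i^k,y_i^k,2\mu_k)\le0$. Bounded iterates therefore lie in a neighborhood of the central path of the kind used in [5], with smoothing parameter $2\mu_k$.

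## 4 Convergence

The rates for $\mu_k$ require only (S). For convergence of $x^k$ we add an existence condition.

**Assumption (C):** One of the following holds.

- **(C1)** LCP$(0,M)$ has only the zero solution.
- **(C2)** $M$ is copositive, and $q^Tv\ge0$ for every solution $v$ of LCP$(0,M)$.
- **(C3)** Some $\bar x\ge0$ has $M\bar x+q\ge0$, and $M$ is a $P_*(\kappa)$ matrix for some $\kappa\ge0$. The latter means that $\xi^TM\xi\ge-4\kappa\sum_i\max\{0,\xi_i(M\xi)_i\}$ for all $\xi$.
- **(C4)** $M$ is a $P_0$ matrix, and the solution set is nonempty and bounded.

A feasible monotone problem satisfies (C3) with $\kappa=0$, so the hypotheses of [5] imply both (S) and (C). The treatment of (C1)–(C3) below adapts the classical ray arguments for Lemke's method [10, 13].

**Proposition 4.1** *If (S) and (C) hold and $a$ is generic, then $\{x^k\}$ is bounded.*

**Proof** Assume one of (C1)–(C3). Suppose that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to v$ along a subsequence. By (3.9), $s^k/\|x^k\|\to Mv$, and $v$ is a nonzero solution of LCP$(0,M)$. This is impossible under (C1). In the other two cases we construct $\lambda\ge0$ with
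$$\operatorname{supp}\lambda=\operatorname{supp}v,\qquad q^T\lambda\ge0,\qquad (M^T\lambda)_i\ge0\ \text{ whenever }(Mv)_i=0. \tag{4.1}$$

Under (C2), $v$ minimizes $x^TMx$ over $x\ge0$. Hence $(M+M^T)v\ge0$, and we take $\lambda=v$.

Under (C3), let $\xi$ satisfy $(M\xi)_i\le0$ on $\operatorname{supp}v$ and $\xi_i\le0$ on $\operatorname{supp}Mv$. Apply the $P_*(\kappa)$ inequality to $v+h\xi$ and let $h\downarrow0$. The positive products are $O(h^2)$, so all these inequalities on $\xi$ must be equalities. Stiemke's theorem of the alternative then gives $\lambda,\nu\ge0$, with supports $\operatorname{supp}v$ and $\operatorname{supp}Mv$, such that $M^T\lambda+\nu=0$. Moreover, $q^T\lambda\ge\nu^T\bar x\ge0$. This proves (4.1).

Along the subsequence, (3.9) gives $s_i^k=o(\mu_k^2)$ if $v_i>0$, and $x_i^k=o(\mu_k^2)$ if $(Mv)_i>0$. Thus
$$\tfrac12\mu_k^2\,\lambda^Tx^k\le\lambda^Tu^k=\lambda^Ts^k-(M^T\lambda)^Tx^k-q^T\lambda\le o(\mu_k^2).$$
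This contradicts $\lambda^Tx^k\to\infty$.

For (C4) we use a stability theorem; see [21] and [14, Section 3.6]. Suppose that continuous injective maps $f_k:\mathbb R^n\to\mathbb R^n$ converge to $f$ uniformly on bounded sets, and that $f^{-1}(0)$ is nonempty and compact. Then any given neighborhood of $f^{-1}(0)$ contains $f_k^{-1}(0)$ for all large $k$. Take
$$f_k(x)_i=\phi\Big(x_i,\ ((M+E_k)x+q)_i,\ \sqrt{x_i^ks_i^k}\Big),\qquad f(x)=2\min(x,Mx+q).$$
Each $f_k$ is injective, because $M+E_k$ is a $P$-matrix and $\phi$ is strictly increasing in its first two arguments. Since $f_k(x^k)=0$, the sequence is bounded. $\square$

Let $K_\varepsilon(M,q)$ be the number of indices $k$ with $\mu_k>\varepsilon$. Let $\mathcal S(M)$ be the set of matrices $S=\operatorname{diag}(\pm1)$ for which $SMS$ is semimonotone. Expectations are taken over $a$.

**Theorem 4.2** (Global Linear Convergence) *There is an absolute constant $C$ such that, for all $(M,q)$ satisfying (1.2) and all $0<\varepsilon\le1/2$,*
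$$\sum_{S\in\mathcal S(M)}\mathbb E\,K_\varepsilon(SMS,Sq)\le C\,2^nn^7\log(1/\varepsilon). \tag{4.2}$$
*In particular, under (S) the right side bounds $\mathbb E\,K_\varepsilon(M,q)$. If $M$ is a $P_0$ matrix, then*
$$2^{-n}\sum_{S=\operatorname{diag}(\pm1)}\mathbb E\,K_\varepsilon(SMS,Sq)\le C\,n^7\log(1/\varepsilon). \tag{4.3}$$

**Proof** Put $p=2n$ and $\bar t=1+\log(1/\varepsilon)$. Consider first one semimonotone problem. By Theorem 3.1 and Lemma 2.2(i), for generic $a$,
$$K_\varepsilon\le\frac{32\sqrt n}{\gamma}\,\Lambda(a),\qquad \Lambda(a):=\int_{\Gamma\cap\{1/2<t<\bar t\}}\frac{d\ell}{\sigma'}. \tag{4.4}$$

*Averaging over $a$.* At a regular point of the map (2.3), write $a=G(Z,t)$. The kernel of $DG=t^{-1}[J,-a]$ is spanned by $b=(\operatorname{adj}(J)a,\det J)$. By the Cauchy–Binet formula, the normal Jacobian of $G$ is $t^{-p}\|b\|$. Projection of the fiber onto $\mathcal M$ multiplies arc length by $\|\operatorname{adj}(J)a\|/\|b\|$. Since $\mathcal A$ has volume one, the coarea formula gives
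$$\mathbb E\,\Lambda=\int_{1/2}^{\bar t}t^{-p}\int_{\mathcal M_t}\frac{\|\operatorname{adj}(J)a\|}{\sigma'}\,d\mathrm{vol}\,dt,\qquad \mathcal M_t=\{Z\in\mathcal M:BZ\in t\mathcal A\}. \tag{4.5}$$
Here $a=BZ/t$, and the integrand is taken to be zero at critical points.

*Cancelling the small singular value.* Let the rows of $A$ be an orthonormal basis of $a^\perp$. Rotating $a$ to a coordinate axis shows that $\|\operatorname{adj}(J)a\|$ equals $\|a\|$ times the product of the $p-1$ singular values of $AJ$. The smallest of these is $\sigma'$. The integrand in (4.5) is therefore at most $\|a\|$ times the product of the $p-2$ largest singular values of $J$.

For $I\subset\{1,\dots,p\}$ with $|I|=p-2$, let $J_I$ consist of the rows of $J$ indexed by $I$. The product just mentioned is at most $(\sum_I\det J_IJ_I^T)^{1/2}$. For $1\le j<l\le3n$, define
$$\Psi_{I,j,l}:\mathcal M\to\mathbb R^p,\qquad \Psi_{I,j,l}(Z)=((BZ)_I,Z_j,Z_l).$$
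Then
$$\det J_IJ_I^T=\sum_{j<l}(\det D\Psi_{I,j,l})^2.$$
Indeed, both sides vanish if $J_I$ is rank deficient. Otherwise, choose an orthonormal basis of $T'$ whose last two vectors span the kernel of $w\mapsto(Bw)_I$. The identity follows because the squares of the $2\times2$ minors of these two vectors sum to one. As $\|a\|\le4\sqrt n$, we conclude that
$$\frac{\|\operatorname{adj}(J)a\|}{\sigma'}\le4\sqrt n\sum_{I,\ j<l}|\det D\Psi_{I,j,l}|. \tag{4.6}$$
The sum has at most $9n^4$ terms.

*Counting preimages.* Fix $t,I,j,l$, and let a superscript $S$ refer to the problem $(SMS,Sq)$. By Lemma 2.1, for every $S\in\mathcal S(M)$ the map $\Psi=\Psi_{I,j,l}$ sends $\mathcal M_t^S$ into the same box, of volume $t^{p-2}(22nt)^2$. We claim that a point of this box has at most $4\cdot2^n$ regular preimages in all the manifolds $\mathcal M^S$ together.

To a preimage $\log(1,x,s,u)\in\mathcal M^S$, associate $(\tilde x,\tilde s,\tilde u)=(Sx,Ss,Su)$. This triple determines both $S$ and the preimage. It lies in the $2n$-dimensional affine space
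$$\tilde s=M\tilde x+q+\tilde u,$$
which does not depend on $S$.

Prescribing $(BZ)_I$ imposes $2n-2$ equations on the triple. Each has the form $\tilde u_i=c\,\tilde x_i$ or $\tilde x_i\tilde s_i=c$, and at most $n$ of them are quadratic. Prescribing $Z_j$ and $Z_l$ fixes two coordinates up to four choices of sign. For each choice, a regular preimage gives a nonsingular solution of a square polynomial system. Bézout's theorem bounds the number of such solutions by the product of the degrees, which is at most $2^n$. This proves the claim.

The area formula now gives
$$\sum_{S\in\mathcal S(M)}t^{-p}\int_{\mathcal M_t^S}|\det D\Psi|\,d\mathrm{vol}\le4\cdot2^n(22n)^2.$$
The right side does not depend on $t$. Combining this with (4.4)–(4.6) proves (4.2). If $M$ is a $P_0$ matrix, then every $SMS$ is a $P_0$ matrix and hence semimonotone [10]. This gives (4.3). $\square$

**Corollary 4.3** *Let $M$ be an integer $P$-matrix and $q$ an integer vector, of total encoding length $L\ge n^2$. For a uniformly random $S=\operatorname{diag}(\pm1)$, LCP$(Sq,SMS)$ can be solved exactly with an expected $O(n^7L)$ iterations and one further linear system. The expectation is over $S$ and $a$.*

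**Proof** Scale the data by a factor $2^{-O(L)}$ to obtain (1.2), and stop when $\mu_k\le2^{-cL}$. By (4.3), this takes $O(n^7L)$ iterations in expectation. By (3.10), the support of $x^k-m^k$ gives a feasible complementary basis for a perturbation of the integer data of size $2^{O(L)}\mu_k$.

Express the basic variables by Cramer's rule. For the unperturbed data, the numerators are integers and the denominator is a positive integer. If the absolute constant $c$ is large enough, the perturbation changes each of these by less than one. The unperturbed numerators are therefore nonnegative, so the same basis solves the original problem. $\square$

For the local rate, the next lemma takes the place of both the bounded-inverse hypothesis and strict complementarity. From here on, constants may depend on $M$, $q$ and $a$.

**Lemma 4.4** *Let the components of $a$ be linearly independent over $\mathbb Q$. There are $\delta>0$ and a finite set of vectors $\zeta$, each with $\zeta_0=0$ and $B\zeta=a$, having the following property. Suppose that $Z=\log z\in\mathcal M$, that $t=t(Z)$ is sufficiently large, and that $\|BZ-ta\|\le1$. Put $\mu=\exp(-t)$. Then for one of these vectors $\zeta$:*

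*(i) $Z=t\zeta+O(1)$;*

*(ii) $1/\sigma(Z)=O(1)$, and the unit vectors in $T(Z)\cap\mathcal F$ are $\pm\zeta/\|\zeta\|+O(\mu^\delta)$;*

*(iii) if $\zeta_j=0$, then $z_j=c_j+O(\mu^\delta)$, where $c_j$ is determined by $\zeta$ and $j$.*

**Proof** Regard the coordinates as linear forms on $\mathcal L$, and fix a nontrivial relation for each linearly dependent set of them. Choose $R>1$ so large that none of these relations can hold for positive numbers that differ pairwise by factors greater than $R$. This is possible because the largest number with a nonzero coefficient would dominate.

Sort the coordinates of $z$, and cut the list wherever two consecutive values differ by a factor greater than $R$. Represent each resulting class by its smallest index. The representative forms are linearly independent, so there are at most $2n+1$ classes.

Let $U$ be the space of vectors that are constant on each class and vanish on the class of index $0$. Then $\dim U\le2n$ and $\operatorname{dist}(Z,U)=O(1)$. Hence $\operatorname{dist}(a,BU)=O(1/t)$. Only finitely many spaces $BU$ can occur. All are rational, and $a$ lies in no proper rational subspace. For large $t$, therefore, $B:U\to\mathbb R^{2n}$ is bijective and there are exactly $2n+1$ classes.

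Let $\zeta\in U$ solve $B\zeta=a$. Then (i) holds. The values of $\zeta$ on the $2n$ classes not containing $0$ are obtained from $a$ by an invertible rational matrix. They are thus rationally independent, and in particular distinct and nonzero. So the classes are exactly the level sets of $\zeta$. Let $\delta$ be the least gap between distinct values, taken over all possible $\zeta$.

The representatives form a basis of the linear forms on $\mathcal L$. Write $z_j=\sum_rc_{jr}z_r$ in this basis. The coefficients are determined by $\zeta$. For large $t$ we must have $c_{jr}=0$ whenever $\zeta_r>\zeta_j$. Otherwise, by (i), the largest such term would dominate both $z_j$ and all other terms.

Consequently $c_{jr}z_r/z_j=O(\mu^\delta)$ unless $r$ is the representative $r(j)$ of $j$. These ratios sum to one, so the remaining ratio is $1+O(\mu^\delta)$. When $r(j)=0$, this gives (iii).

Every $w\in T'(Z)$ satisfies
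$$w_j=\sum_r\frac{c_{jr}z_r}{z_j}\,w_r=w_{r(j)}+O(\mu^\delta)\|w\|.$$
Thus $w$ is within $O(\mu^\delta)\|w\|$ of $U$. Since $B$ is injective on $U$, the matrix $J(Z)$ has a bounded inverse for large $t$. Lemma 2.2(i) then bounds $1/\sigma(Z)$. If in addition $w\in\mathcal F$ and $\|w\|=1$, then $Bw=t(w)a$, and so $w=t(w)\zeta+O(\mu^\delta)$. This proves (ii). $\square$

**Theorem 4.5** (Local Quadratic Convergence) *Assume (S), and let $a$ be generic, as it is with probability one. Then $\mu_k\to0$ and*
$$\mu_{k+1}=O(\mu_k^2). \tag{4.7}$$
*If (C) also holds, then $(x^k,y^k)$ converges to a solution of LCP$(q,M)$, and its distance from the solution set is $O(\mu_k)$.*

**Proof** By Theorem 3.1, $\mu_k\to0$. Lemma 4.4 applies to all late iterates and to a tail of $\Gamma_+$. On that tail, $Z/t(Z)$ varies continuously and approaches a finite set, so a single vector $\zeta$ occurs. The same vector occurs for the iterates, since they are within distance $1$ of the tail.

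We have $t(\zeta)=1$, and $t\to\infty$ on $\Gamma_+$. The forward unit tangent therefore tends to $\zeta/\|\zeta\|$. By (3.8) and Lemma 4.4(ii),
$$d^k=\zeta/\|\zeta\|+O(\mu_k^\delta), \tag{4.8}$$
and the number $\theta$ in Step 1 is bounded away from zero.

Consider a term of the inner minimum in (3.1). If $\zeta_j=\zeta_l$, its numerator is at least $\log(1+\theta)$ and its denominator is $O(\mu_k^\delta)$. The term is then at least a positive multiple of $\exp(\delta t_k)$. If $\zeta_j\ne\zeta_l$, then Lemmas 2.3(ii) and 4.4(i) show that the term is at least
$$\frac{t_k|\zeta_j-\zeta_l|-O(1)}{|\zeta_j-\zeta_l|/\|\zeta\|+O(\mu_k^\delta)}=t_k\|\zeta\|-O(1).$$
Also $t_k^2\ge t_k\|\zeta\|$ for large $k$. Hence $\tau\ge t_k\|\zeta\|-O(1)$.

By (4.8), $t(d^k)=1/\|\zeta\|+O(\mu_k^\delta)$, which is positive for large $k$. The corrector changes $t$ by less than one. Therefore
$$t_{k+1}\ge t_k+\tau\,t(d^k)-1\ge2t_k-O(1),$$
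which is (4.7).

Now assume (C). By Proposition 4.1 and (3.9), the sequence $\exp(Z^k)$ is bounded, so $\zeta\le0$. Coordinates with $\zeta_j<0$ tend to zero, and those with $\zeta_j=0$ converge by Lemma 4.4(iii). Thus $(x^k,y^k)$ converges, and by (3.11) its limit solves (1.1).

Finally, Robinson's theorem on polyhedral multifunctions [22] gives a local error bound for every solvable LCP. The distance from $x$ to the solution set is at most a constant times $\|\min(x,Mx+q)\|$ whenever this residual is sufficiently small. Together with (3.11), this proves the last assertion. $\square$
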